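\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Pareto-Optimal Placement Delivery Arrays from Even Permutations and Lower Bounds on Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded caching scheme should have both a low rate and a small number $F$ of packets per file. For schemes given by placement delivery arrays (PDAs), Cheng, Yan, Tang and Jiang proved that the Maddah-Ali--Niesen PDA and its conjugates are Pareto-optimal in these two parameters. With $K$ users and memory ratio $t/K$, the Maddah-Ali--Niesen PDA has the largest possible coding gain, $t+1$. We study how far $F$ can fall when the gain is smaller.

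We first derive two lower bounds on $F$ that hold for PDAs with any placement. We then use even permutations to construct a PDA with $n^2$ users, memory ratio $1/n$, rate $n$ and $F=n!/2$. Its conjugates form six classes that are exactly Pareto-optimal among all PDAs, four for every $n\ge4$ and two for all sufficiently large $n$. Next, for integers $2\le\theta\le t$ with $t^\theta\mid K$ or $K\ge t^{\theta+2}$, we show that the least packet number of a PDA with gain $t+1-\theta$ is $K^{O(\theta)}(e^{1-\theta}K/t)^t$. Finally, for a fixed gain $g$, with $t\ge g-1$ and $t^{g-1}=o(K)$, the packet number a PDA needs for rate $(1+o(1))K/g$ has order $K^{g-1}/t^{g(g-1)/2}$.
\end{abstract}

\begin{IEEEkeywords}
Coded caching, placement delivery array, packet number, entropy, alternating group, Pareto-optimal.
\end{IEEEkeywords}

\section{Introduction}
In a $(K,M,N)$ caching system, a server with $N$ files broadcasts to $K$ users, each able to store $M$ files. The caches are filled before the requests are known. Two costs matter: the rate $R$, which is the worst-case amount broadcast, and the number $F$ of packets into which each file is cut. Put $t=KM/N$ and call $(K-t)/R$ the \emph{gain}. For integer $t$, the scheme of Maddah-Ali and Niesen \cite{AN} (the MN scheme) has gain $t+1$. This is best possible for uncoded placement when $N\ge K$ \cite{WTP}, but the scheme uses $F=\binom Kt$ packets.

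Yan et al.\ \cite{YCTC} introduced placement delivery arrays (PDAs). For $t\mid K$ they constructed the partition PDA, which has gain $t$ and $F=(K/t)^{t-1}$. Other ways to trade gain for packets use grouping \cite{SJTLD}, hypergraphs \cite{SZG}, linear codes \cite{TR} and projective geometry \cite{CKSM}. A recent list is given in \cite{WPCWC}.

Much less is known about optimality. The closest work is that of Cheng, Yan, Tang and Jiang \cite{CYTJ}. They proved that the MN PDA and two further classes, obtained from it by conjugation, are Pareto-optimal. They asked for the tradeoff, and for Pareto-optimal PDAs, at other parameters. Cheng, Huang, Wu and Wang \cite{CHWW} later bounded the rate in terms of the placement. They showed that several known schemes have optimal or nearly optimal rate for their own placements.

A PDA is also a decomposition of a bipartite graph into induced matchings. In that setting, Alon, Moitra and Sudakov \cite{AMS} bounded the number of missing edges from below. Fox, Huang and Sudakov \cite{FHS} and Jin, Xiao, Li and Xiao \cite{JXLX} obtained exponential bounds for the parameters corresponding to $M/N=1/2$ and gain $t$.

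In this paper we obtain exact and nearly exact results for gains below $t$. Optimality always refers to the class of all PDAs, with no assumption on the placement. Write $(x)_i=x(x-1)\cdots(x-i+1)$.
\begin{itemize}
\item If every transmission serves at least $g$ users, then
\begin{equation}\label{eq-product}
F\ge\prod_{i=1}^{g-1}\left(1+(K-t)\frac{(g-1)_{i-1}}{(t)_i}\right).
\end{equation}
Theorem \ref{th-first} gives a form valid for every PDA. The case $g=t+1$ is the bound $F\ge\binom Kt$ of \cite{YCTC,CYTJ}.
\item Even permutations give a PDA with $K=n^2$, $t=n$, $g=n-1$ and $F=n!/2$, which attains \eqref{eq-product}. Its six conjugates are Pareto-optimal, four for all $n\ge4$ and two for all sufficiently large $n$ (Theorem \ref{th-pareto}).
\item Let $2\le\theta\le t$ be integers with $t^\theta\mid K$ or $K\ge t^{\theta+2}$. Then the least packet number at gain $t+1-\theta$ is $(e^{1-\theta}K/t)^t$ up to a factor $K^{O(\theta)}$ (Theorem \ref{th-loss}). For a fixed gain $g$, with $t\ge g-1$ and $t^{g-1}=o(K)$, we find the packet number needed for rate $(1+o(1))K/g$ up to a constant factor (Theorem \ref{th-gain}).
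\end{itemize}

The lower bounds come from one weighted entropy inequality. Its proof reveals information in a random order, as in \cite{Rad,JXLX}. It also mixes random variables with disjoint supports, a device of Chao and Yu \cite{CY}. The weights allow exact conclusions even when different transmissions serve different numbers of users.

Section \ref{sec-pre} collects definitions and known facts. Section \ref{sec-lower} proves the lower bounds, and Section \ref{sec-con} gives three constructions. Pareto-optimality is established in Section \ref{sec-pareto}. Section \ref{sec-perf} compares the constructions with the bounds and with earlier PDAs, and Section \ref{sec-end} concludes.

\section{Preliminaries}\label{sec-pre}
We write $[n]=\{1,\ldots,n\}$ and $(x)_0=1$. Logarithms are natural. The symbols $H$, $I$ and $h$ denote entropy, mutual information and the binary entropy function.

\subsection{Coded caching schemes}
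An $F$-division scheme has two phases.
\begin{itemize}
\item {\bf Placement phase:} Every file is cut into $F$ equal packets, and every user stores packets of total size at most $M$ files.
\item {\bf Delivery phase:} Every user names a file. The server broadcasts at most $RF$ coded packets, from which each user must recover its file with the help of its cache.
\end{itemize}

\subsection{Placement delivery array}
\begin{definition}[\cite{YCTC}]
Consider an $F\times K$ array whose entries are stars or members of a set of $S$ labels, called integers. It is a $(K,F,S)$ PDA if it satisfies C1, and a $(K,F,Z,S)$ PDA if it also satisfies C2.
\begin{itemize}
\item[C1.] If two different cells $(f,k)$ and $(f',k')$ hold the same integer, then $(f,k')$ and $(f',k)$ hold stars. In particular $f\ne f'$ and $k\ne k'$.
\item[C2.] Every column contains $Z$ stars.
\end{itemize}
\end{definition}

A $(K,F,Z,S)$ PDA gives an $F$-division scheme with $M/N=Z/F$ and $R=S/F$ \cite{YCTC}. User $k$ stores packet $f$ of every file when $(f,k)$ is a star. For each integer, the server sends the sum of the requested packets at the cells holding that integer.

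\begin{definition}
A $(K,F,Z,S)$ PDA is \emph{Pareto-optimal} if every $(K,F',Z',S')$ PDA with $Z'/F'=Z/F$, $F'\le F$ and $S'/F'\le S/F$ has $F'=F$ and $S'=S$. For integers $1\le t<K$ and $1\le g\le t+1$, let $F^*(K,t,g)$ be the least $F$ among the $(K,F,Z,S)$ PDAs with $Z/F\le t/K$ and $S/F\le(K-t)/g$.
\end{definition}

The \emph{incidence set} $\cC$ of a PDA consists of the triples $(f,k,s)$ such that cell $(f,k)$ holds the integer $s$. We always assume $\cC\neq\emptyset$.

\begin{lemma}[\cite{CYTJ}; see also \cite{SZG}]\label{le-conj}
Permuting the three coordinates of the incidence set of an array satisfying C1 gives the incidence set of an array satisfying C1.
\end{lemma}

The six resulting arrays are the \emph{conjugates} of the PDA. A conjugate satisfies C2 exactly when all values of its column coordinate occur equally often in $\cC$.

For a $(K,F,S)$ PDA, put
\[
d=|\cC|/F,\qquad \bar t=K-d,\qquad \bar g=|\cC|/S .
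\]
Thus $S/F=d/\bar g$, and $\bar t=KZ/F$ under C2. Let $t_f$ be the number of stars in row $f$, so that $\bar t$ is the mean of $t_f$. Let $g_s$ be the number of occurrences of the integer $s$. When $g_s>0$, let $z_s$ be the mean of $t_f$ over the rows containing $s$. The mean over all integer entries is written
\[
\av{\varphi_s}=\frac1{|\cC|}\sum_{s:\,g_s>0}g_s\varphi_s .
\]
The next lemma is the counting argument behind the first bound of \cite{CYTJ}; see also \cite{FHS}.

\begin{lemma}\label{le-basic}
Every $(K,F,S)$ PDA satisfies $z_s\ge g_s-1$, $\av{z_s}\le\bar t$ and $\av{1/g_s}\le1/\bar g$. Hence $\bar g\le\av{g_s}\le\bar t+1$.
\end{lemma}
\begin{proof}
By C1, a row containing $s$ has at least $g_s-1$ stars. By concavity,
\[
\sum_sg_sz_s=\sum_ft_f(K-t_f)\le F\bar t(K-\bar t)=|\cC|\bar t .
\]
At most $S$ integers occur, which gives the third inequality. The last assertion follows from these and Jensen's inequality.
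\end{proof}

\section{Lower bounds on $F$}\label{sec-lower}
\subsection{A weighted entropy inequality}
Fix a $(K,F,S)$ PDA and weights $w_s\ge0$ with $\av{w_s}=1$. Choose $s$ with probability $g_sw_s/|\cC|$, and let $\E$ denote expectation under this choice. Put
\[
p_i=\Pr(g_s>i),\qquad x_i(s)=\frac{d\,(g_s-1)_{i-1}}{(z_s)_i}\quad(1\le i<g_s).
\]

\begin{lemma}\label{le-entropy}
Let $J\ge1$ be an integer, let $\lambda_1,\ldots,\lambda_J\in[0,1]$, and put $j_s=\min\{J,g_s-1\}$. Then
\[
\log F\ge\E\left[\log(g_s-j_s)+\sum_{i=1}^{j_s}\left(h(\lambda_i)+\lambda_i\log\frac{p_i\,x_i(s)}{w_s}\right)\right].
\]
\end{lemma}
\begin{proof}
After choosing $s$, list its cells in a uniformly random order as $(f_0,k_0),\ldots,(f_{g_s-1},k_{g_s-1})$. Put $f=f_0$. For $i\in[J]$, let $Y_i=k_i$ if $g_s>i$, and let $Y_i$ be a dummy symbol otherwise. The chain rule gives
\begin{equation}\label{eq-chain}
\log F\ge H(f)=H(f\mid Y_1,\ldots,Y_J)+\sum_{i=1}^JI(f;Y_i\mid Y_1,\ldots,Y_{i-1}).
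\end{equation}
Given $s,Y_1,\ldots,Y_J$, the row $f$ is uniform on $g_s-j_s$ rows. So the first term on the right is at least $\E\log(g_s-j_s)$.

Fix $i$ with $p_i>0$. For the rest of the proof, all quantities are conditioned on the event $g_s>i$. Put $A=(k_1,\ldots,k_{i-1})$. Since $Y_i$ determines whether this event occurs, the $i$th summand in \eqref{eq-chain} is at least $p_iI(f;k_i\mid A)$.

Using an independent coin, let $\xi=k_0$ with probability $\lambda_i$, and $\xi=k_i$ otherwise. The pairs $(A,k_0)$ and $(A,k_i)$ have the same distribution, so $H(\xi\mid A)=H(k_i\mid A)$. Cell $(f,k_0)$ holds an integer, whereas $(f,k_i)$ holds a star by C1. Hence $(f,\xi)$ determines the coin, and
\[
H(k_i\mid A)\ge H(\xi\mid A,f)=h(\lambda_i)+\lambda_iH(k_0\mid A,f)+(1-\lambda_i)H(k_i\mid A,f).
\]
It follows that
\begin{equation}\label{eq-step}
I(f;k_i\mid A)\ge h(\lambda_i)+\lambda_i\big(H(f,k_0,A)-H(f,A,k_i)\big).
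\end{equation}
The cell $(f,k_0)$ determines $s$, and so
\[
H(f,k_0,A)=\E\log\frac{p_i|\cC|(g_s-1)_{i-1}}{w_s}.
\]
The sequence $(A,k_i)$ lists $i$ different star positions of row $f$. Therefore
\[
H(f,A,k_i)\le\log F+\E\log(t_f)_i\le\log F+\E\log(z_s)_i .
\]
The last step is Jensen's inequality given $s$: we have $t_f\ge i$, and $\log(z)_i$ is concave for $z\ge i$. Substitute these two expressions into \eqref{eq-step}, multiply by $p_i$, and sum over $i$.
\end{proof}

We shall use the identity
\begin{equation}\label{eq-dual}
h(\lambda)+\lambda\log\rho=\log(1+\rho)\qquad\text{for }\lambda=\rho/(1+\rho),\ \rho>0.
\end{equation}

\subsection{The first lower bound on $F$}
\begin{theorem}\label{th-first}
Let $g\ge2$ be an integer. Suppose that a fraction $p>0$ of the integer entries of a $(K,F,S)$ PDA hold integers occurring at least $g$ times. Then
\[
F\ge\prod_{i=1}^{g-1}\left(1+p\,(K-\bar t)\frac{(g-1)_{i-1}}{(\bar t/p)_i}\right).
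\]
\end{theorem}
\begin{proof}
Take $J=g-1$. Let $w_s=1/p$ if $g_s\ge g$, and $w_s=0$ otherwise. Then $p_1=\cdots=p_J=1$, and $g-1\le\E z_s\le\bar t/p$ by Lemma \ref{le-basic}. Write the $i$th factor of the product as $1+\rho_i$. Concavity of $\log(z)_i$ gives $\E\log(x_i(s)/w_s)\ge\log\rho_i$. Now apply Lemma \ref{le-entropy} and \eqref{eq-dual} with $\lambda_i=\rho_i/(1+\rho_i)$.
\end{proof}

\begin{remark}
The case $p=1$ is \eqref{eq-product}. Its right side equals $\binom Kt$ for $g=t+1$, and $(K/t)^{t-1}$ for $g=t$. For $g=t-1$ and $K=t^2$ it equals $\prod_{i=1}^{t-2}(t-i+1)=t!/2$. For $g=3$ and $K\ge2t$ it implies $F=\Omega(K^2/t^3)$, which is the order given by the bipartite bound of \cite{AMS}.
\end{remark}

\subsection{The second lower bound on $F$}
The next bound assumes only the memory ratio and the rate.

\begin{theorem}\label{th-second}
For integers $2\le\theta\le t$ and $K\ge t^2$,
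\[
\log F^*(K,t,t+1-\theta)\ge t\log\frac Kt-(\theta-1)t-O(\theta\log K+\theta^2),
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
If $t<300\theta$, the error term absorbs $t\log(K/t)$. So assume $t\ge300\theta$. Put $g=t+1-\theta$, and take a PDA as in the definition of $F^*(K,t,g)$. It has $\bar t\le t$, $d\ge K-t$ and $\bar g\ge g$. Put
\[
\delta_s=g_s-g,\qquad u_s=z_s+1-g_s\ge0 .
\]
Since $u_s+\delta_s^2/g_s=z_s+1-2g+g^2/g_s$, Lemma \ref{le-basic} gives
\begin{equation}\label{eq-budget}
\av{u_s+\delta_s^2/g_s}\le\theta,\qquad 0\le\av{\delta_s}\le\theta .
\end{equation}

Call $s$ good if $|\delta_s|\le g/10$. Every other $s$ has $\delta_s^2/g_s\ge|\delta_s|/11$, so these integers contribute at most $11\theta$ to $\av{|\delta_s|}$. The fraction $p$ of integer entries that are good therefore satisfies $1-p\le110\theta/g<1/2$. Let $w_s=1/p$ for good $s$, and $w_s=0$ otherwise. With $V=\E\delta_s^2$, we obtain from \eqref{eq-budget}
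\begin{equation}\label{eq-good}
\E\delta_s=O(\theta),\qquad g\,\E u_s+0.9V\le g\theta/p\le\theta t+O(\theta^2).
\end{equation}

Apply Lemma \ref{le-entropy} with $J=K$ and all $\lambda_i=1$. Write $j=g_s-1$. Expanding the falling factorials gives
\begin{equation}\label{eq-three}
\log F\ge\E\big[j\log(pd)-\log j!\big]-\E U_s+\sum_ip_i\log p_i,
\qquad U_s=\sum_{m=1}^jm\log\Big(1+\frac{u_s}m\Big).
\end{equation}
We estimate the three terms in turn.

Stirling's formula and $\log(j/g)\le(j-g)/g$ give
\[
\log j!\le j\log(g/e)+(j-g)+(j-g)^2/g+O(\log t).
\]
By \eqref{eq-good}, $\E j=t+O(\theta)$ and $V/g=O(\theta)$. Also $t\log p=O(\theta)$ and $t\log(d/K)=O(1)$. So the first term of \eqref{eq-three} is at least $t\log(eK/t)-O(\theta\log K)$.

The summands of $U_s$ are nondecreasing in $m$. Put $\tau=j/g\le1.1$ and use $\log y\le\log\tau+y/\tau-1$. This gives
\[
U_s\le j^2\log(1+u_s/j)\le gu_s+g^2(\tau^2\log\tau+\tau-\tau^2)\le gu_s+0.6(\delta_s-1)^2 .
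\]
In the last step, the function of $\tau$ in parentheses has a double zero at $1$, and its second derivative is $1+2\log\tau\le1.2$. Thus $\E U_s\le\theta t-0.3V+O(\theta^2)$ by \eqref{eq-good}.

For $i<g$, use $p_i\log p_i\ge p_i-1$ and $\sum_{i<g}(1-p_i)\le\E|\delta_s|\le\sqrt V$. For $i\ge g$, use $p_i\log p_i\ge-lp_i-e^{-l-1}$ with $l=(i-g)/10$, and $\sum_{i\ge g}(i-g)p_i\le V/2$. Hence
\[
\sum_ip_i\log p_i\ge-\sqrt V-V/20-O(1)\ge-0.3V-O(1).
\]
Adding the three estimates proves the theorem.
\end{proof}

\section{PDAs from combinatorial structures}\label{sec-con}
\subsection{Even permutations}
\begin{theorem}\label{th-alt}
Let $n\ge4$ and $\nu=n!/2$. There are PDAs with the following parameters $(K,F,Z,S)$, and they are conjugates of one another:
\begin{itemize}
\item[(a)] $(n^2,\ \nu,\ \nu/n,\ n\nu)$;
\item[(b)] $(n^2,\ n\nu,\ n\nu-(n-1)\nu/n,\ \nu)$;
\item[(c)] $(\nu,\ n^2,\ n,\ n\nu)$;
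\item[(d)] $(\nu,\ n\nu,\ n\nu-n(n-1),\ n^2)$;
\item[(e)] $(n\nu,\ n^2,\ n^2-n+1,\ \nu)$;
\item[(f)] $(n\nu,\ \nu,\ \nu-n+1,\ n^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Index the rows by the even permutations $\pi$ of $[n]$, and the columns by the pairs $(a,b)\in[n]^2$. The integers are the pairs $(\sigma,c)$, where $\sigma$ is an odd permutation and $c\in[n]$. Cell $(\pi,(a,b))$ holds a star if $\pi(a)=b$. Otherwise it holds
\[
(\pi\circ(a\ c),\ c),\qquad\text{where }c=\pi^{-1}(b)
\]
and $(a\ c)$ is a transposition.

The integer $(\sigma,c)$ occurs in exactly $n-1$ cells. For each $a\ne c$, it occurs in row $\sigma\circ(a\ c)$ and column $(a,\sigma(a))$. That row agrees with $\sigma$ at every $a'\notin\{a,c\}$, so it has a star in column $(a',\sigma(a'))$. Thus C1 holds.

Every row has $n(n-1)$ integer entries. Every column has $(n-1)\nu/n$ integer entries, because the alternating group is transitive. This gives (a), and Lemma \ref{le-conj} gives the others.
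\end{proof}

\begin{example}
Let $n=4$ and write permutations in one-line notation. The integer $s=(2134,4)$ spans the subarray
\[
\begin{array}{c|ccc}
 &(1,2)&(2,1)&(3,3)\\ \hline
4132&s&*&*\\
2431&*&s&*\\
2143&*&*&s
\end{array}
\]
\end{example}

\subsection{Perfect matchings}
The next construction numbers the repetitions of a label within each column, as in \cite{CWZW}.

\begin{lemma}\label{le-match}
Let $2\le\theta\le t$ be integers. If $t^\theta\mid K$ or $K\ge t^{\theta+2}$, then
\[
F^*(K,t,t+1-\theta)\le(t!)^{\theta-1}\lceil K/t^\theta\rceil^t .
\]
\end{lemma}
\begin{proof}
Put $g=t+1-\theta$, $r=\lceil K/t^\theta\rceil$ and $K'=rt^\theta$. Index $K'$ columns by $[t]^\theta\times[r]$. Say that two columns \emph{conflict} if they agree in one of the first $\theta$ coordinates. Call a set of pairwise nonconflicting columns a \emph{matching}. The rows are the $(t!)^{\theta-1}r^t$ matchings $T$ of size $t$.

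Cell $(T,x)$ holds a star if $x\in T$. For $x\notin T$, define the matching
\[
B(T,x)=\{x\}\cup\{y\in T:\ y\text{ does not conflict with }x\}.
\]
Each of the first $\theta$ coordinates of $x$ is shared by exactly one member of $T$. Hence $|B(T,x)|\ge g$.

Conflict is preserved if we permute the values of any one of the first $\theta$ coordinates. It is also preserved if we permute the $r$ columns above any one point of $[t]^\theta$. These maps generate a group that is transitive on ordered matchings of each size. So every column has the fraction $t/K'$ of stars. Moreover, for $x\in B$, the number of rows $T$ with $x\notin T$ and $B(T,x)=B$ depends only on $|B|$.

For each pair $(B,x)$, number these rows $1,2,\ldots$, and put the integer $(B,l)$ in column $x$ of the $l$th row. Then $(B,l)$ occurs once in each column of $B$, and nowhere else. If it occurs at $(T,x)$, then $B\setminus\{x\}\subseteq T$, so C1 holds. Every integer occurs at least $g$ times, so $S/F\le(K'-t)/g$. This settles the case $K'=K$.

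Now let $K\ge t^{\theta+2}$. In each row $T$, there are $K'/t-t$ columns $x\notin T$ that agree with a single member of $T$ in both of the first two coordinates. These have $|B(T,x)|\ge g+1$. Since $S$ is the sum of $1/|B(T,x)|$ over all integer cells, and $g+1\le t$,
\[
\frac{gS}F\le K'-t-\frac{K'/t-t}{g+1}\le K'-t-\frac{K'}{t^2}+1\le K-t .
\]
The last step uses $K'-K+1\le t^\theta\le K'/t^2$. Deleting $K'-K$ columns completes the proof.
\end{proof}

\subsection{Symmetric matrices}
\begin{lemma}\label{le-sym}
Let $g\ge2$, $t\ge g-1$ and $K\ge\max\{2t,t^{g-1}\}$ be integers. There is a $(K,F,Z,S)$ PDA with
\[
\frac ZF\le\frac tK,\qquad\frac SF\le\frac{K+t^{g-1}}g,\qquad F=O_g\big(K^{g-1}/t^{\binom g2}\big).
\]
\end{lemma}
\begin{proof}
Put $m=\lfloor t/(g-1)\rfloor$, $r=\lceil K/m^{g-1}\rceil$ and $K'=rm^{g-1}$. Then $K\le K'\le K+t^{g-1}\le2K$. The integers are the symmetric $g\times g$ matrices $Y$ with diagonal entries in $[r]$ and all other entries in $[m]$. Let $Y^{(j)}$ be $Y$ with its $j$th row and column removed. Let $Y_j\in[m]^{g-1}\times[r]$ be the $j$th row of $Y$ with its diagonal entry moved to the end.

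Index the rows of an array by the pairs $(j,Y^{(j)})$, and the columns by $[m]^{g-1}\times[r]$. For each $Y$ and $j\in[g]$, put $Y$ in cell $((j,Y^{(j)}),Y_j)$. This fills every cell once, so there are $FK'/g$ matrices. Now overwrite with stars all cells $((j,Y^{(j)}),Y_i)$ with $i\ne j$. This enforces C1.

The matrix $Y^{(j)}$ determines $Y_i$ apart from the entry $Y_{ij}$. Fix a column and indices $i\ne j$. Among the rows with first coordinate $j$, the fraction receiving a star in this column through $i$ is therefore $m/K'$. So each column has at most $(g-1)mF/K'\le tF/K$ stars.

Replace further integers by stars until every column has as many stars as the fullest one, and delete $K'-K$ columns. Both operations preserve C1. Finally,
\[
F=g\,m^{\binom{g-1}2}r^{g-1}\le g(2K)^{g-1}/m^{\binom g2},\qquad m\ge t/(2g-2).\qedhere
\]
\end{proof}

\section{Six Pareto-optimal PDAs}\label{sec-pareto}
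\begin{theorem}\label{th-pareto}
The PDAs (c), (d), (e) and (f) of Theorem \ref{th-alt} are Pareto-optimal for every $n\ge4$. There is an absolute constant $n_0$ such that (a) and (b) are Pareto-optimal for every $n\ge n_0$.
\end{theorem}

Theorem \ref{th-first} does not suffice here, because a competing PDA need only have the right gain on average. We first prove an exact bound under average hypotheses.

\subsection{An exact bound under average hypotheses}
\begin{lemma}\label{le-exact}
Let $n\ge4$. Suppose that a $(K,F,S)$ PDA satisfies
\begin{equation}\label{eq-hyp}
\bar g\ge n-1,\qquad\bar t\le n,\qquad d\ge(n-1)\bar t,
\end{equation}
and that at least one of the following holds:
\begin{itemize}
\item[(i)] each of the $S$ integers occurs $n-1$ times;
\item[(ii)] all rows have the same number of stars;
\item[(iii)] $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant.
\end{itemize}
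Then $F\ge n!/2$. If $F=n!/2$, then all three inequalities in \eqref{eq-hyp} are equalities.
\end{lemma}
\begin{proof}
Put $g=n-1$. By Lemma \ref{le-basic}, $\bar t\ge n-2>0$. Let $y_s=nz_s/\bar t$. Then $y_s\ge z_s\ge g_s-1$ and $\av{y_s}\le n$. Since $(y_s)_i\ge(n/\bar t)(z_s)_i$,
\begin{equation}\label{eq-normal}
x_i(s)\ge\frac{n(n-1)(g_s-1)_{i-1}}{(y_s)_i}.
\end{equation}
For $i=2$ this is strict unless $\bar t=n$ and $d=(n-1)\bar t$.

\emph{Choice of weights.} Take $J=n-2$ and $\lambda_i=(n-i)/(n-i+1)$. Put $\Lambda_j=\lambda_1+\cdots+\lambda_j$. For an integer $\gamma\ge2$ and a real $y\ge\gamma-1$, put $j=\min\{J,\gamma-1\}$ and define $W(\gamma,y)>0$ by
\begin{equation}\label{eq-W}
\Lambda_j\log W(\gamma,y)=\log(\gamma-j)+\sum_{i=1}^j\lambda_i\log\frac{n(n-1)(\gamma-1)_{i-1}}{(n-i)(y)_i}-\sum_{i=j+1}^J\big(\log(n-i+1)+\lambda_i\big).
\end{equation}
The function $\log W(\gamma,y)$ is convex and decreasing in $y$, and $W(g,n)=1$. Set $W(1,y)=0$.

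Let $\overline W=\av{W(g_s,y_s)}$, which is positive since $\bar g\ge3$. Apply Lemma \ref{le-entropy} with $w_s=W(g_s,y_s)/\overline W$. We have $\sum_{i=1}^J\log(n-i+1)=\log(n!/2)$ and
\[
\sum_{i=1}^J\lambda_ip_i\log p_i\ge-\sum_{i=1}^J\lambda_i(1-p_i)=-\E\sum_{i=j_s+1}^J\lambda_i .
\]
Together with \eqref{eq-dual} for $\rho=n-i$, \eqref{eq-normal} and \eqref{eq-W}, these give
\begin{equation}\label{eq-reduce}
\log F\ge\log(n!/2)+\E[\Lambda_{j_s}]\log\overline W .
\end{equation}
Some integer has $g_s\ge3$, and hence $w_s>0$ and $j_s\ge2$. So \eqref{eq-reduce} is strict unless $\bar t=n$ and $d=(n-1)\bar t$. It remains to prove that $\overline W\ge1$, with strict inequality when $\bar g>g$.

\emph{Case (i).} Here $\bar g=g$. Jensen's inequality gives $\overline W\ge W(g,\av{y_s})\ge1$.

\emph{Case (ii).} Here $y_s=n$ and $g_s\le n+1$. By Lemma \ref{le-basic}, it is enough to show that
\begin{equation}\label{eq-line}
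W(\gamma,n)\ge g-\frac{g(g-1)}\gamma\qquad(1\le\gamma\le n+1).
\end{equation}
The right side is nonpositive for $\gamma<g$, and equality holds for $\gamma=g$. Substitute $m=n-i$ in \eqref{eq-W}. The cases $\gamma=n$ and $\gamma=n+1$ become $A_n\ge0$ and $B_n\ge0$, where
\[
A_n=\log2+\sum_{m=2}^{n-1}\frac m{m+1}\log\frac n{2m},\qquad
B_n=\log3+\sum_{m=2}^{n-1}\frac m{m+1}\log\frac{n(n+1)}{3m(m+1)} .
\]
To three decimals, $A_4,\ldots,A_8$ are $0.389$, $0.329$, $0.308$, $0.316$ and $0.348$. For $n\ge8$ we have $\sum_{m=2}^nm/(m+1)\ge0.7n$, and hence
\[
A_{n+1}-A_n=\log\Big(1+\frac1n\Big)\sum_{m=2}^n\frac m{m+1}-\frac{n\log2}{n+1}\ge\frac{n(0.7-\log2)}{n+1}>0 .
\]
So $A_n>0.3$ for all $n\ge4$. Since $4m\ge3(m+1)$ for $m\ge3$, termwise comparison gives
\[
B_n-2A_n\ge\log\tfrac34+\tfrac23\log\tfrac89>-0.4 .
\]
Thus $B_n>0$, and \eqref{eq-line} follows.

\emph{Case (iii).} By Lemma \ref{le-basic} and $\av{y_s}\le n$, it is enough to find $\alpha,\beta>0$ such that
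\begin{equation}\label{eq-plane}
W(\gamma,y)\ge1+\alpha\Big(1-\frac g\gamma\Big)+\beta(n-y)
\end{equation}
for all integers $\gamma\ge1$ and all $y\ge\gamma-1$. Write $\delta=\gamma-g$ and $v=\gamma+1-y\le2$.

First let $|\delta|<2\sqrt n$. All estimates below are uniform in this range as $n\to\infty$. Let $a_\delta$ and $-b_\delta$ be the value and the $y$-derivative of $\log W(\gamma,y)$ at $y=\gamma+1$. By convexity,
\begin{equation}\label{eq-tangent}
W(\gamma,y)\ge\exp(a_\delta+b_\delta v).
\end{equation}
Note that $\Lambda_J=n-O(\log n)$ and $\Lambda_j=\Lambda_J-O(|\delta|)$.

We begin with $b_\delta$. Writing $\eta_k=1+\frac12+\cdots+\frac1k$, we have
\[
\Lambda_jb_\delta=\sum_{m=\max\{2,\,2-\delta\}}^{n-1}\frac m{m+1}(\eta_{n+\delta}-\eta_{m+\delta}).
\]
At $\delta=0$ the sum is $n-O(\log^2n)$, because $\sum_{m=0}^{n-1}(\eta_n-\eta_m)=n$. Changing $\delta$ by one changes the $m$th term by $O(1/(m+\delta))$. It also adds or removes at most one term, of size $O(\log n)$. Therefore
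\begin{equation}\label{eq-slope}
\beta:=b_0=1+o(1),\qquad b_\delta=\beta+O(|\delta|\log n/n).
\end{equation}

Next we estimate $a_\delta$. At $y=\gamma+1$, the fraction in \eqref{eq-W} equals $(1+\delta/m)/((1+\delta/n)(1+\delta/g))$, where $m=n-i$. Hence
\[
a_\delta=\frac{D_\delta}{\Lambda_j}-\log\Big(1+\frac\delta n\Big)-\log\Big(1+\frac\delta g\Big),
\]
where, for integers $k\ge0$,
\begin{align*}
D_k&=\log(1+k)+\sum_{m=2}^{n-1}\frac m{m+1}\log\Big(1+\frac km\Big),\\
D_{-k}&=\sum_{m=k+2}^{n-1}\frac m{m+1}\log\Big(1-\frac km\Big)-\sum_{m=2}^{k+1}\Big(\log(m+1)+\frac m{m+1}\Big).
\end{align*}
Put $L=\sum_{m=2}^{n-1}1/(m+1)$. We claim that
\begin{equation}\label{eq-D}
D_\delta\ge(L+1)\delta-\tfrac34\delta^2 .
\end{equation}
For $\delta\ge0$, this follows from $\log(1+x)\ge x-x^2/2$ and $\sum_{m\ge2}1/(m(m+1))=1/2$.

For $\delta=-k<0$, use $\log(1-x)\ge-x-x^2/(2(1-x))$ together with
\[
\sum_{m\ge k+2}\frac1{(m+1)(m-k)}\le\sum_{l\ge2}\frac1{l(l+2)}=\frac5{12}.
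\]
These show that the first sum in $D_{-k}$ is at least $-Lk+k/3-5k^2/24$. The $m$th term of the second sum is at most $1.8+0.4(m-2)$, so that sum is at most $1.6k+0.2k^2$. As $k\le k^2$, we obtain \eqref{eq-D}.

Put $\kappa=g\big((L+1)/\Lambda_J-1/n-1/g\big)=O(\log n)$. By \eqref{eq-D} and $\log(1+x)\le x$, for large $n$,
\begin{equation}\label{eq-a}
a_\delta\ge\frac{\kappa\delta}\gamma-\frac{3\delta^2}{4\Lambda_j}-O\Big(\frac{\delta^2\log n}{n^2}\Big)\ge c_\delta:=\frac{\kappa\delta-0.8\delta^2}\gamma .
\end{equation}
Now choose $\alpha=\beta g+\kappa$, which is positive for large $n$. For every $\gamma$, the right side of \eqref{eq-plane} then equals
\begin{equation}\label{eq-target}
1+\beta v+\frac{\kappa\delta-\beta\delta^2}\gamma .
\end{equation}

Let $\tau=\beta/b_\delta$. We have $e^x\ge\tau(1+x-\log\tau)$ for all $x$, and $\tau(1-\log\tau)\ge1-(\tau-1)^2$. So \eqref{eq-tangent} and \eqref{eq-a} give
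\[
W(\gamma,y)\ge1+\beta v+c_\delta-(\tau-1)^2-|\tau-1||c_\delta| .
\]
By \eqref{eq-slope}, the last two terms have size $O\big((\delta^2\log^2n+|\delta|^3\log n)/n^2\big)$. For large $n$ this is at most $0.1\delta^2/\gamma$, and $\beta\ge0.9$. This proves \eqref{eq-plane} when $|\delta|<2\sqrt n$.

Finally let $|\delta|\ge2\sqrt n$. Then, uniformly, $\delta^2/\gamma\ge4-o(1)$ and $\kappa\delta=o(\delta^2)$. Since $v\le2$, the quantity \eqref{eq-target} is at most $-1+o(1)$. As $W\ge0$, \eqref{eq-plane} holds here as well.
\end{proof}

\subsection{Proof of Theorem \ref{th-pareto}}
Fix one of the six PDAs. Let $\mathbf Q$ be a PDA with the same number of users, the same memory ratio, no more packets and no larger rate. Apply to $\mathbf Q$ the permutation of coordinates that takes the fixed PDA back to (a). By Lemma \ref{le-conj}, the result is a $(K,F,S)$ PDA $\mathbf P$. All parameters below refer to $\mathbf P$.

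We show that $\mathbf P$ satisfies \eqref{eq-hyp} and $F\le\nu$. In each case we first list the conditions on the users, memory ratio, packets and rate of $\mathbf Q$, in that order.
\begin{itemize}
\item[(a)] $K=n^2$, $d=n(n-1)$, $F\le\nu$ and $S/F\le n$. Hence $\bar t=n$ and $\bar g\ge n-1$.
\item[(b)] $K=n^2$, $\bar g=n-1$, $S\le n\nu$ and $F/S\le1/n$. Hence $F\le\nu$, $d\ge n(n-1)$ and $\bar t\le n$.
\item[(c)] $F=\nu$, $d/K=(n-1)/n$, $K\le n^2$ and $S/K\le\nu/n$. Hence $\bar t=K/n\le n$, $d=(n-1)\bar t$ and $\bar g=d\nu/S\ge n-1$.
\item[(d)] $F=\nu$, $\bar g=n-1$, $S\le n\nu$ and $K/S\le n/\nu$. Hence $d=(n-1)S/\nu\le n(n-1)$ and $K\le nd/(n-1)$. So $\bar t\le d/(n-1)\le n$.
\item[(e)] $S=n\nu$, $\bar g/K=(n-1)/n^2$, $K\le n^2$ and $F/K\le\nu/n^2$. By C2 for $\mathbf Q$, every $g_s$ equals $\bar g$, which is therefore an integer. As $\gcd(n-1,n^2)=1$, we get $K=n^2$ and $\bar g=n-1$. Hence $F\le\nu$, $d\ge n(n-1)$ and $\bar t\le n$.
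\item[(f)] $S=n\nu$, $d=n(n-1)$, $F\le\nu$ and $K/F\le n^2/\nu$. Again every $g_s$ equals the integer $\bar g=(n-1)F/\nu\le n-1$. From $d\le K\le n^2\bar g/(n-1)$ we get $\bar g\ge(n-1)^2/n>n-2$. Hence $\bar g=n-1$, $K\le n^2$ and $\bar t\le n$.
\end{itemize}

Condition (i) of Lemma \ref{le-exact} holds in (e) and (f). Condition (ii) holds in (c) and (d), by C2 for $\mathbf Q$. Condition (iii) is assumed in (a) and (b). The lemma therefore gives $F=\nu$, $\bar g=n-1$, $\bar t=n$ and $d=n(n-1)$. Thus $K=n^2$ and $S=n\nu$, and $\mathbf Q$ has the same parameters as the fixed PDA.\hfill$\square$

\section{The performance of the new PDAs}\label{sec-perf}
We compare the remaining two constructions with the lower bounds, and then compare the permutation PDA with earlier schemes.

\subsection{Comparison 1: gain $t+1-\theta$}
\begin{theorem}\label{th-loss}
Let $2\le\theta\le t$ be integers, and suppose that $t^\theta\mid K$ or $K\ge t^{\theta+2}$. Then
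\[
\log F^*(K,t,t+1-\theta)=t\log\frac Kt-(\theta-1)t+O(\theta\log K),
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Since $K\ge t^\theta\ge2^\theta$, we have $\theta^2=O(\theta\log K)$. So Theorem \ref{th-second} gives the lower bound. Under either hypothesis on $K$, we have $t\log\lceil K/t^\theta\rceil=t\log(K/t^\theta)+O(1)$. The upper bound then follows from Lemma \ref{le-match} and $\log t!=t\log t-t+O(\log t)$.
\end{proof}

\begin{remark}
For fixed $\theta$, this determines the least packet number up to a polynomial factor in $K$ throughout the stated range. Suppose also that $t\mid K$ and $\log K=o(t)$. Then the optimum is smaller than the packet number $(K/t)^{t-1}$ of the partition PDA by the factor $e^{(\theta-1+o(1))t}$. The rate grows by a factor of at most $t/(t+1-\theta)$.
\end{remark}

\subsection{Comparison 2: fixed gain}
\begin{theorem}\label{th-gain}
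Fix an integer $g\ge2$ and a real $\varepsilon>0$. Let $t\ge g-1$ and $K\ge\max\{2t,t^{g-1}\}$ be integers. Among PDAs with $K$ users and memory ratio at most $t/K$:
\begin{itemize}
\item[1)] rate at most $(K+t^{g-1})/g$ is achieved with $F=O_g\big(K^{g-1}/t^{\binom g2}\big)$;
\item[2)] rate at most $(K-t)/(g-1+\varepsilon)$ requires $F=\Omega_{g,\varepsilon}\big(K^{g-1}/t^{\binom g2}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part 1) is Lemma \ref{le-sym}. For 2), let $p$ be the fraction of integer entries with $g_s\ge g$. By Lemma \ref{le-basic},
\[
\frac{1-p}{g-1}\le\av{1/g_s}\le\frac1{g-1+\varepsilon},
\]
so $p\ge\varepsilon/(g-1+\varepsilon)$. The $i$th factor in Theorem \ref{th-first} is at least $p^{i+1}K/(2t^i)$. Multiplying these bounds gives the claim.
\end{proof}

\begin{remark}
For fixed $t$ and $K\to\infty$, the tradeoff is a staircase. Let $2\le g\le t$, and allow at most $F_0$ packets, where $F_0/K^{g-1}\to\infty$ and $F_0/K^g\to0$. Part 1) for $g$ and part 2) for $g+1$ show that the least rate of a PDA with memory ratio at most $t/K$ is $(1+o(1))K/g$.
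\end{remark}

\subsection{Comparison 3: the MN and partition PDAs}
Let $K=n^2$ and $M/N=1/n$. The partition PDA has rate $n-1$ and $n^{n-1}$ packets. The PDA in Theorem \ref{th-alt}(a) has rate $n$, and the ratio of the two packet numbers is
\[
\frac{n!/2}{n^{n-1}}\sim\sqrt{\pi/2}\;n^{3/2}e^{-n}.
\]

\begin{example}
The pairs $(R,F)$ for small $n$ are as follows.
\[
\begin{array}{|c|c|c|c|c|}\hline
K&M/N&\text{MN PDA}&\text{partition PDA}&\text{Theorem \ref{th-alt}(a)}\\ \hline
25&1/5&(3.33,\ 53130)&(4,\ 625)&(5,\ 60)\\ \hline
36&1/6&(4.29,\ 1947792)&(5,\ 7776)&(6,\ 360)\\ \hline
49&1/7&(5.25,\ 85900584)&(6,\ 117649)&(7,\ 2520)\\ \hline
64&1/8&(6.22,\ 4426165368)&(7,\ 2097152)&(8,\ 20160)\\ \hline
\end{array}
\]
\end{example}

\section{Conclusion}\label{sec-end}
A weighted entropy inequality gave lower bounds on the packet number of PDAs with any placement. Even permutations attain the first bound and yield six Pareto-optimal classes, four for all $n\ge4$ and two for all sufficiently large $n$. In the ranges of Theorems \ref{th-loss} and \ref{th-gain}, two further constructions match the bounds up to a factor $K^{O(\theta)}$ and a constant factor, respectively.

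We have not computed $n_0$, and we leave open whether classes (a) and (b) are Pareto-optimal for every $n\ge4$. Theorem \ref{th-loss} requires $K\ge t^\theta$, so it does not cover a fixed memory ratio with $K\to\infty$. Finding the exact exponent of $F^*(K,t,t+1-\theta)$ there, for fixed $\theta\ge2$, is a natural next problem.

\end{document}
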